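# A Short Proof of Probabilistic Error Bounds for Floating Point Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the all-orders probabilistic error bound of Hallman and Ipsen for floating point summation on a fixed computational tree. As in their work, the roundoffs are bounded, mean-independent random variables with mean zero, and there is no overflow or underflow. A linear recurrence bounds the moments of the error, and Markov's inequality, applied to the error plus a constant, gives the tail bound. The resulting bound has a single failure probability and no restriction on the height of the tree, and it implies the original bound with the original constants. We also show that the sharper bound of Hallman and Ipsen for independent roundoffs requires only mean independence.

## 1. Introduction

Consider the sum $s_n=x_1+\cdots+x_n$ of $n\ge 2$ floating point numbers, evaluated with unit roundoff $u$ along a binary tree of height $h$. Let $s_2,\ldots,s_n$ be the exact partial sums, $e_n=\hat s_n-s_n$ the forward error in the computed sum, and
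$$
S\equiv\Big(\sum_{k=2}^n s_k^2\Big)^{1/2}.
$$

The main probabilistic result of Hallman and Ipsen [7, Theorem 2.8] concerns mean-independent roundoffs with mean zero. It states that, with probability at least $1-(\delta+\eta)$,
$$
|e_n|\le \frac{u}{1-\lambda\sqrt h\,u}\,S\,\sqrt{2\ln(2/\delta)},
\qquad \lambda\equiv\sqrt{2\ln(2n/\eta)},
\tag{1.1}
$$
provided $\lambda\sqrt h\,u<1$. We give a simpler proof of (1.1) for general summation (Section 2), carry the result over to shifted summation (Section 3), and compare the constants (Section 4).

### 1.1. Contributions

All results assume a fixed tree and the mean-independent roundoffs of Model 1.2.

**A simpler proof.** The proofs in [7, Section 2.4] and in its successor [8, Section 2.2] first bound the error at every vertex with high probability. This takes an induction over failure probabilities, with one Azuma–Hoeffding inequality per vertex, in a version that tolerates exceptional events [3]. The nested bounds are then unwound, and a further concentration step treats the root.

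Our proof needs no tail bounds for intermediate errors. It consists of a linear recurrence for moments (Lemma 2.3) and Markov's inequality at the root (Theorem 2.4). The Azuma–Hoeffding inequality is replaced by one elementary inequality for $p$-norms, which we prove in full (Lemma 1.3).

**Stronger bounds.** With $\tau\equiv\sqrt{2\ln(2/\delta)}$ and $\sqrt h\,u\le\tau$, we obtain
$$
|e_n|\le u\exp(\tau\sqrt h\,u)\,S\,\tau
$$
with probability at least $1-\delta$. Neither $\eta$ nor $\ln n$ appears. For taller trees, the $\tau$ in the exponent is replaced by $\sqrt h\,u$ (Theorem 2.4).

This implies (1.1) (Corollary 2.5) and the closed-form bound in [8] (Remark 2.7). We also extend [7, Theorem 2.6] from independent to mean-independent roundoffs (Corollary 2.6).

### 1.2. Models for roundoff error

The inputs are fixed floating point numbers, $0<u<1$, and overflow and underflow are excluded. We number the additions $2,\ldots,n$ in the order of their execution. In the standard model [9], addition $k$ with operands $\hat x$ and $\hat y$ returns
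$$
\hat s_k=(\hat x+\hat y)(1+\delta_k),\qquad |\delta_k|\le u.
\tag{1.2}
$$
Two probabilistic refinements of (1.2) are considered in [7].

**Model 1.1.** The roundoffs $\delta_2,\ldots,\delta_n$ are independent and have mean zero.

**Model 1.2.** The roundoffs satisfy $\mathbb E(\delta_k\mid\delta_2,\ldots,\delta_{k-1})=0$ for $2\le k\le n$.

Model 1.1 is a special case of Model 1.2, so we work with the latter. Connolly, Higham, and Mary [4] show that stochastic rounding satisfies Model 1.2, with $2u$ in place of $u$.

### 1.3. Probability theory

For a real random variable $X$ and $p\ge1$, write $\|X\|_p\equiv(\mathbb E|X|^p)^{1/p}$. Markov's inequality states that $\mathbb P(|X|\ge T)\le(\|X\|_p/T)^p$ for $T>0$.

Our only other tool is a known substitute for the Pythagorean theorem when $p>2$.

**Lemma 1.3** (Smoothness inequality [14, 13]). *Let $p\ge2$, and let $X$ and $Y$ be bounded random variables with $\mathbb E(Y\mid X)=0$. Then*
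$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

*Proof.* The claim is clear if $\|X\|_p=0$, so assume $\|X\|_p>0$. The function $G(\theta)\equiv\mathbb E|X+\theta Y|^p$ is twice continuously differentiable, and $G'(0)=p\,\mathbb E(|X|^{p-2}XY)=0$. Hölder's inequality gives
$$
0\le G''(\theta)=p(p-1)\,\mathbb E\big(|X+\theta Y|^{p-2}Y^2\big)\le p(p-1)\,G(\theta)^{1-2/p}\,\|Y\|_p^2 .
$$
In particular $G\ge G(0)>0$. Since $2/p\le1$, the function $g\equiv G^{2/p}$ satisfies
$$
g'(0)=0,\qquad g''\le\tfrac2p\,G^{2/p-1}G''\le2(p-1)\|Y\|_p^2 .
$$
Taylor's theorem yields $g(1)\le g(0)+(p-1)\|Y\|_p^2$. ∎

Lemma 1.3 expresses the uniform smoothness of $L^p$ [1], and the second derivative argument is standard, see Pinelis [12]. Its history is reviewed in [11, Section 4.6].

## 2. General summation

After introducing the computational tree, we derive an expression for the error (Section 2.1), a bound for its moments (Section 2.2), and a probabilistic bound (Section 2.3). The bounds of Hallman and Ipsen follow in Section 2.4.

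**Algorithm 2.1** (General summation [9, Algorithm 4.1]).

*Input:* a list of floating point numbers $x_1,\ldots,x_n$. *Output:* their sum $s_n$.

1. For $k=2,\ldots,n$, replace two entries $x$ and $y$ of the list by $s_k=x+y$.
2. Return $s_n$.

The choice of entries is fixed in advance and does not depend on the roundoffs. We write $s_k$ for the value in exact arithmetic, $\hat s_k$ for the computed value, and $e_k\equiv\hat s_k-s_k$.

**Definition 2.1** (Computational tree). The leaves of the tree are the inputs. Its interior vertices are the additions $2,\ldots,n$, and the children of an addition are its two operands.

- For interior vertices, $j\prec k$ means that $j$ is a proper descendant of $k$, and $j\preceq k$ means that $j\prec k$ or $j=k$. Thus $j\prec k$ implies $j<k$.
- The height $h$ is the largest number of edges on a path from the root $n$ to a leaf.

### 2.1. Explicit expression for the error

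Let $a_k$ be the exact sum of the two computed operands of addition $k$, so that $\hat s_k=a_k+a_k\delta_k$. Note that $a_k$ is a bounded function of $\delta_2,\ldots,\delta_{k-1}$.

**Lemma 2.2.** *The quantities in Algorithm 2.1 satisfy*
$$
a_k=s_k+\sum_{j\prec k}a_j\delta_j,\qquad e_k=\sum_{j\preceq k}a_j\delta_j,\qquad 2\le k\le n .
$$

*Proof.* Use induction on $k$. The difference $a_k-s_k$ is the sum of the errors in the two children of $k$. A leaf has no error, and an interior child $i$ has error $\sum_{j\preceq i}a_j\delta_j$. This gives the first identity. The second follows from $e_k=(a_k-s_k)+a_k\delta_k$. ∎

Lemma 2.2 is [7, Lemma 2.3], where $a_k$ is written as $s_k+f_k$.

### 2.2. Moment bound

We bound the moments of $b+e_n$ for an arbitrary constant $b$. The freedom to choose $b$ is what produces the correct constant in Section 2.3.

**Lemma 2.3.** *Let $p\ge2$ and $\rho\equiv(p-1)u^2$. Under Model 1.2, every real number $b$ satisfies*
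$$
\|b+e_n\|_p^2\le b^2+\rho\exp(h\rho)\,S^2 .
$$

*Proof.* For every constant $b$ and every set $J\subseteq\{2,\ldots,n\}$,
$$
\Big\|\,b+\sum_{j\in J}a_j\delta_j\Big\|_p^2\le b^2+\rho\sum_{j\in J}\|a_j\|_p^2 .
\tag{2.1}
$$
To see this, add the terms in increasing order of $j$ and apply Lemma 1.3 each time. The lemma applies because $a_j$ and the sum of the earlier terms are functions of $\delta_2,\ldots,\delta_{j-1}$, and $\|a_j\delta_j\|_p\le u\|a_j\|_p$.

Lemma 2.2 and (2.1), with $b=s_k$, give
$$
\|a_k\|_p^2\le s_k^2+\rho\sum_{j\prec k}\|a_j\|_p^2 .
$$
Add $\sum_{j\prec k}\|a_j\|_p^2$ to both sides. In terms of $M_k\equiv\sum_{j\preceq k}\|a_j\|_p^2$, the result is
$$
M_k\le s_k^2+(1+\rho)\sum_{i\text{ interior child of }k}M_i .
$$
Unrolling this recurrence from the root multiplies $s_k^2$ by one factor $1+\rho$ for each proper ancestor of $k$. There are fewer than $h$ of them, so $M_n\le\exp(h\rho)S^2$.

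Finally, Lemma 2.2 and (2.1), with $J=\{2,\ldots,n\}$, give $\|b+e_n\|_p^2\le b^2+\rho M_n$. ∎

Huang, Niles-Weed, Tropp, and Ward [11, Theorem 5.1] iterate the smoothness inequality in the same way for products of independent random matrices, and Lemma 2.3 adapts their method to a tree.

For $p=2$, variance bounds for stochastic rounding are due to El Arar et al. [6]. Sao et al. [15, Corollary 2.3] derive the corresponding second moment recurrence on a tree, under a variance model with independent subtrees.

### 2.3. General probabilistic bound under Model 1.2

We convert Lemma 2.3 into a bound with a single failure probability.

**Theorem 2.4.** *Let $0<\delta<1$, $\tau\equiv\sqrt{2\ln(2/\delta)}$, and $\mu\equiv\max\{\tau,\sqrt h\,u\}$. Under Model 1.2, with probability at least $1-\delta$, the error in Algorithm 2.1 satisfies*
$$
|e_n|\le u\exp(\mu\sqrt h\,u)\,\Big(\sum_{k=2}^n s_k^2\Big)^{1/2}\sqrt{2\ln(2/\delta)} .
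\tag{2.2}
$$

*Proof.* If $S=0$, then Lemma 2.3 with $b=0$ shows that $e_n=0$ almost surely. So assume $S>0$, and set
$$
p\equiv1+\frac{\mu}{\sqrt h\,u}\ge2,\qquad w\equiv(p-1)hu^2=\mu\sqrt h\,u .
$$
The right side of (2.2) is $T\equiv u\exp(w)S\tau$. Lemma 2.3 reads $\|b+e_n\|_p^2\le b^2+v$, where $v\equiv(p-1)u^2\exp(w)S^2$.

Markov's inequality with $b=v/T$ gives
$$
\mathbb P(e_n\ge T)\le\mathbb P(|b+e_n|\ge b+T)\le\left(\frac{b^2+v}{(b+T)^2}\right)^{p/2}=\left(1+\frac{T^2}{v}\right)^{-p/2}.
\tag{2.3}
$$
The number $z\equiv\tau^2/(p-1)$ satisfies $z\le\mu^2/(p-1)=w$. Therefore
$$
1+\frac{T^2}{v}=1+z\exp(w)\ge1+z\exp(z)\ge\exp(z),
$$
where the last step is $\exp(-z)\ge1-z$. Substituting into (2.3) gives
$$
\mathbb P(e_n\ge T)\le\exp(-pz/2)\le\exp(-\tau^2/2)=\delta/2 .
$$
The same argument with $-b$ in place of $b$ shows that $\mathbb P(e_n\le-T)\le\delta/2$. ∎

Since $\tau>1$, we have $\mu=\tau$ for all trees of height $h\le u^{-2}$.

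The offset in (2.3) is the device behind Cantelli's inequality [2], which is the case $p=2$. With $b=0$, Markov's inequality would give the leading factor $\sqrt{p-1}\,\delta^{-1/p}$. Its minimum over $p$ exceeds $\tau$ by a factor that tends to $\sqrt e$ as $\delta\to0$, so it would not recover (1.1).

A bound with a single failure probability is also derived by de Oliveira Castro et al. [5, Theorem 3.3]. It is expressed in terms of $\sum_k|x_k|$ instead of the partial sums, and its higher order terms are governed by $hu$ instead of $\sqrt h\,u$.

### 2.4. Bounds with two failure probabilities

We deduce the two all-orders probabilistic bounds for general summation in [7]. The first is their main theorem.

**Corollary 2.5** ([7, Theorem 2.8]). *Let $0<\delta,\eta<1$ and $\lambda\equiv\sqrt{2\ln(2n/\eta)}$, with $\lambda\sqrt h\,u<1$. Under Model 1.2, the bound (1.1) holds with probability at least $1-(\delta+\eta)$.*

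*Proof.* We may assume $\delta+\eta<1$. Apply Theorem 2.4 with failure probability $\delta+\eta$. Its parameter $\tau$ is then at most $\sqrt{2\ln(2/\delta)}$ and at most $\lambda$. Moreover $\sqrt h\,u<1/\lambda<\lambda$. Hence $\mu\le\lambda$, and
$$
\exp(\mu\sqrt h\,u)\le\exp(\lambda\sqrt h\,u)\le\frac1{1-\lambda\sqrt h\,u}. \qquad ∎
$$

This completes the proof of (1.1). The next bound is proved in [7, Theorem 2.6] under Model 1.1, with a time-reversed martingale that is not available under Model 1.2.

**Corollary 2.6.** *Let $0<\delta,\eta<1$ and $\lambda\equiv\sqrt{2\ln(2n/\eta)}$. Under Model 1.2, with probability at least $1-(\delta+\eta)$, the error in Algorithm 2.1 satisfies*
$$
|e_n|\le u\exp(\lambda\sqrt h\,u)\,\Big(\sum_{k=2}^n s_k^2\Big)^{1/2}\sqrt{2\ln(2/\delta)} .
\tag{2.4}
$$

*Proof.* We may assume $\delta+\eta<1$ and $S>0$. If $\sqrt h\,u\le\lambda$, then Theorem 2.4 with failure probability $\delta+\eta$ again has $\mu\le\lambda$, and (2.4) follows.

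If $\sqrt h\,u>\lambda$, the first moment suffices. Write
$$
e_k=(a_k-s_k)(1+\delta_k)+s_k\delta_k .
$$
The factor $1+\delta_k$ is positive and has conditional mean 1, so $\mathbb E|e_k|\le\mathbb E|a_k-s_k|+u|s_k|$. Since $a_k-s_k$ is the sum of the errors in the children, induction and the Cauchy–Schwarz inequality give
$$
\mathbb E|e_n|\le u\sum_{k=2}^n|s_k|\le u\sqrt n\,S .
$$
The right side of (2.4) exceeds $u\exp(\lambda^2)S$. By Markov's inequality, (2.4) fails with probability at most $\sqrt n\exp(-\lambda^2)=\sqrt n\,(\eta/2n)^2\le\eta$. ∎

**Remark 2.7.** In [8, Theorem 2.12], the factor $(1-\lambda\sqrt h\,u)^{-1}$ in (1.1) is replaced by $1+\phi$, where
$$
\phi\equiv\sqrt2\,r\exp(r^2),\qquad r\equiv\sqrt{2\ln(2\tilde n/\eta)}\,\sqrt h\,u,
$$
$\tilde n\ge1$ counts certain vertices of the tree, and $\delta+\eta<1$.

This bound also follows from Theorem 2.4 with failure probability $\delta+\eta$, because then $\mu\sqrt h\,u\le\max\{r,r^2\}$. If $r\ge1$, we have $\exp(r^2)\le\phi$. If $r<1$, we have $\exp(r)\le1+r\exp(r)\le1+r\exp(\tfrac14+r^2)\le1+\phi$.

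## 3. Shifted general summation

We apply Theorem 2.4 to the shifted algorithm of [7, Section 3], which generalizes that of Higham and Mary [10].

Given a shift $c$, the algorithm forms $y_k=x_k-c$ for $1\le k\le n$. It sums the $y_k$ with Algorithm 2.1 on a tree of height $h$, with exact partial sums $t_2,\ldots,t_n$, and returns $s_n=t_n+nc$.

**Corollary 3.1.** *Assume that $c$ and $nc$ are fixed floating point numbers, and that the roundoffs of all $2n$ additions and subtractions satisfy Model 1.2. Let $0<\delta<1$ and $\mu\equiv\max\{\sqrt{2\ln(2/\delta)},\sqrt{h+2}\,u\}$. Then with probability at least $1-\delta$,*
$$
|\hat s_n-s_n|\le u\exp(\mu\sqrt{h+2}\,u)\Big(s_n^2+\sum_{k=2}^n t_k^2+\sum_{k=1}^n y_k^2\Big)^{1/2}\sqrt{2\ln(2/\delta)} .
$$

*Proof.* As observed in [7, Section 3.2], the computation is an instance of Algorithm 2.1. Its inputs are the $x_k$, $n$ copies of $-c$, and $nc$. Its tree has height $h+2$, and its exact partial sums are the $y_k$, the $t_k$, and $s_n$. Now apply Theorem 2.4. ∎

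Applied to the same tree, Corollaries 2.5 and 2.6 give the two bounds in [7, Section 3.2], both under Model 1.2.

## 4. Numerical comparison

We evaluate the coefficient of $uS$ in three bounds for sequential summation, where $h=n-1$. The unit roundoff is $u=2^{-11}$ and the total failure probability is $10^{-2}$. The bounds with two probabilities use $\delta=\eta=5\cdot10^{-3}$, and $\tilde n$ is replaced by $n$ as in [8, Corollary 2.14]. The entries are values of the formulas, not measured errors.

| $h$ | $\sqrt h\,u$ | Bound (1.1) | Bound in Remark 2.7 | Theorem 2.4 |
|---|---|---|---|---|
| $2^{12}$ | $1/32$ | 4.16 | 4.30 | 3.60 |
| $2^{16}$ | $1/8$ | 12.9 | 9.56 | 4.89 |
| $2^{18}$ | $1/4$ | not applicable | 78.3 | 7.35 |

The three bounds are close when $\lambda\sqrt h\,u$ is small. For taller trees, Theorem 2.4 benefits from the absence of $\ln n$ in its higher order terms.
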